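# How Hard Is It to Know What I Know? A Complexity Classification of High-Order Properties of Discrete-Event Systems under Natural Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order opacity concerns what an intruder can infer about the knowledge of a user. Its extension to a list of $k$ agents, each reasoning about the previous one, can be verified by $k$ nested observer constructions. We determine how many of these exponentials are necessary, for every fixed list of nonempty observable event sets. Plants are finite automata, they may contain events that nobody observes, and agents observe through natural projections. One pass over the list gives a number $h$, its *height*. In the worst case, the smallest estimator has $h$-fold exponential size. Verifying a property given by a knowledge formula is complete for $(h-1)$-EXPSPACE, co-$(h-1)$-NEXPTIME or $(h-1)$-EXPTIME$^{\rm NP}$, according to an explicit rule. The lower bounds hold for formulas with a bounded number of operators. If a user and an intruder with incomparable observations reason about each other in turn, each additional order costs one exponential, with exactly one exception: when each observes a single event, verification is ${\rm P}^{\rm NP}$-complete at every fixed order $k\ge2$.

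**Keywords:** Opacity, Discrete-Event Systems, High-Order Observers, Computational Complexity.

## 1. Introduction

A networked control system is often watched by several parties with different sensors. Its security may then depend on what each party can deduce about the others. In discrete-event systems (DES), confidentiality against one passive observer is expressed by *opacity*; see Yin (2026) for an overview. The cost of verifying it is well understood. Current-state opacity is PSPACE-complete with two or more observable events and coNP-complete with one (Balun and Masopust, 2021).

Cui et al. (2022) introduced *high-order opacity*, in which the secret is the fact that a user knows something. They gave a doubly exponential procedure based on two successive observers, and a singly exponential one for their particular property. Cui et al. (2024) treated a general class of two-agent properties in doubly exponential time. Zhang et al. (2024) extended the theory to any list of agents, at the price of one subset construction per agent, and Zhang (2026) considered estimates of past states.

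These procedures leave a basic question unanswered: given the sensors of the agents, which of the exponentials are unavoidable?

In this paper, we answer it for every fixed list of nonempty observable event sets. Scan the list, deleting each set that contains the last set kept. Count the remaining sets, with every maximal run of singletons counted once. We call the result the *height* $h$. For finite plants observed through natural projections, and possibly having events that nobody observes, we prove the following.

- The worst-case size of the smallest estimator is a tower of exponentials of height exactly $h$.
- Verification of knowledge formulas is complete for the $(h-1)$-fold exponential analogue of PSPACE, coNP or ${\rm P}^{\rm NP}$. The three cases occur when the remaining list ends with no singleton, exactly one singleton, or at least two singletons.

Towers of exponentials are familiar from epistemic logic. Nested estimates are close to the $k$-trees of van der Meyden (1998). Bozzelli et al. (2019) determined the complexity of logics of knowledge and time for each bound on the alternation of knowledge operators. There, temporal operators are available and the observation relations belong to the input. Our lower bounds must work with whatever sensors are prescribed, and with properties of the current nested estimate alone. Fixing the sensors is also what reveals the two families of time classes, and the collapse of all fixed orders to ${\rm P}^{\rm NP}$ for single-event agents.

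We use the nested counters of Stockmeyer (1974), the coding by prime residues of Stockmeyer and Meyer (1973), the lexicographic argument of Krentel (1988), and a normal form of Kopczyński and To (2010). Göller et al. (2009) obtained a ${\rm P}^{\rm NP}$ bound of a similar flavor for the logic EF over one-counter processes.

Section 2 fixes notation. Section 3 introduces the height and states the classification. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. Its generated language is $\mathcal L(G)$, and $\delta(s)$ abbreviates $\delta(x_0,s)$. We write $|s|_a$ for the number of occurrences of $a$ in $s$.

An *architecture* is a list $(\Sigma_1,\dots,\Sigma_k)$ of nonempty finite event sets, with $k\ge1$. Agent $i$ knows the plant and the architecture, and observes the natural projection $P_i(s)$ of $s$ onto $\Sigma_i$. One physical agent may occupy several positions in the list.

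The plant may have any number of events outside $\bigcup_i\Sigma_i$. These events can simulate nondeterminism. Liveness plays no role, since unobservable self-loops change none of the estimates below.

### 2.2 Complexity Classes and Count Relations

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The classes $j$-EXPSPACE, co-$j$-NEXPTIME and $j$-EXPTIME$^{\rm NP}$ have resource bound $\exp_j(n^{O(1)})$. Oracle queries may be as long as the running time permits. For $j=0$, these classes are PSPACE, coNP and ${\rm P}^{\rm NP}$.

For distinct events $a,b$, the *count relation* of a nondeterministic finite automaton (NFA) is
$$R=\{(|s|_a,|s|_b): s\text{ is accepted}\}\subseteq\mathbb N^2 .$$
We write $R(Z)=\{m':(m,m')\in R\text{ for some }m\in Z\}$. The following is the two-letter case of the normal form of Kopczyński and To (2010).

**Fact 1.** There is a polynomial $B$ such that the count relation of an $M$-state NFA is a union of at most $B(M)$ sets $v+\mathbb Nu_1+\mathbb Nu_2$, with $v,u_1,u_2\in\{0,\dots,B(M)\}^2$. This representation is computable in polynomial time.

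## 3. Notion of Height

### 3.1 Motivating Example

In the robot example of Cui et al. (2022), a station observes red checkpoints and bridges, so $\Sigma_o=\{r,g\}$. An intruder observes blue checkpoints and bridges, so $\Sigma_a=\{b,g\}$. One can ask what the station knows, what the intruder knows about that, what the station knows about the intruder's conclusion, and so on.

We will show that, over all plants with these sensors, questions of order $k$ are $(k-1)$-EXPSPACE-complete. If one party loses its bridge sensor, the estimator still needs $k$ exponentials. If both lose it, one exponential suffices at every fixed order, although their observations remain incomparable. The cost therefore depends on more than the inclusions among the event sets.

### 3.2 Knowledge of Higher Order

**Definition 1 (High-Order Estimate; Zhang et al., 2024).** For $s\in\mathcal L(G)$, let $\hat X_0(s)=\delta(s)$ and
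$$\hat X_i(s)=\{\hat X_{i-1}(t):t\in\mathcal L(G),\ P_i(t)=P_i(s)\}.$$
An *estimator* is a deterministic automaton over $\Sigma_k$ whose state after reading $P_k(s)$ determines $\hat X_k(s)$, for every $s\in\mathcal L(G)$.

We specify properties of estimates by formulas.

**Definition 2 (Order-$i$ Formula).** A formula of order $0$ is a set $Y\subseteq X$. It holds at $s$ if $\delta(s)\in Y$. A formula of order $i\ge1$ is a Boolean combination of expressions $K_i\psi$, with $\psi$ of order $i-1$. Here $K_i\psi$ holds at $s$ if $\psi$ holds at all $t\in\mathcal L(G)$ with $P_i(t)=P_i(s)$. We write $\Diamond_i$ for $\neg K_i\neg$.

By induction, the truth of an order-$i$ formula at $s$ depends only on $\hat X_i(s)$. Conversely, every predicate on order-$i$ estimates is expressible. Indeed, if $\chi_e$ characterizes each estimate $e$ of order $i-1$, then the set $E$ is characterized by
$$\bigwedge_{e\in E}\Diamond_i\chi_e\ \wedge\ K_i\bigvee_{e\in E}\chi_e .$$

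The *verification problem* of a fixed architecture takes a plant $G$ and an order-$k$ formula $\varphi$. It asks whether $\varphi$ is *valid*, that is, holds at every $s\in\mathcal L(G)$.

**Example 1.** Current-state opacity with secret set $X_S$ is validity of $\neg K_1X_S$. For the architecture $(\Sigma_o,\Sigma_a)$, high-order opacity with task $T_{\rm spec}\subseteq X\times X$ is validity of $\neg K_2\,\mathtt{Know}$, where
$$\mathtt{Know}=\bigwedge_{(x,x')\in T_{\rm spec}}\neg(\Diamond_1\{x\}\wedge\Diamond_1\{x'\}).$$

### 3.3 Height and the Classification

Call agent $i$ *single-event* if $|\Sigma_i|=1$, and *multi-event* otherwise.

**Definition 3 (Height).** The *reduction* of an architecture is obtained by keeping $\Sigma_1$ and then, from left to right, deleting each set that contains the last set kept. The *height* is the length of the reduction minus the number of adjacent pairs of singletons in it.

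**Example 2.** The list $(\{a,b\},\{a,b,c\},\{b\},\{c\},\{a,c\},\{a,b\})$ reduces to $(\{a,b\},\{b\},\{c\},\{a,b\})$. Its height is $3$.

The deletion rule rests on an observation made by Zhang et al. (2024).

**Lemma 1.** Formulas for an architecture and for its reduction translate into equivalent formulas for each other in linear time. An estimator for the reduction yields one of the same size for the original architecture.

*Proof.* Suppose agent $i$ is deleted and $j$ is the last agent kept before it. Inductively, $\hat X_{i-1}(s)$ is a function of $P_j(s)$, hence of $P_i(s)$. Thus $\hat X_i(s)=\{\hat X_{i-1}(s)\}$, and $K_i\psi$ is equivalent to $\psi$. The operator $K_i$ can therefore be erased or inserted, and the estimates of the two lists differ only by additional braces. Finally, $\Sigma_k$ contains the last set kept, so an estimator only needs self-loops for the additional events. ∎

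In the two main theorems, constants and polynomials may depend on the architecture.

**Theorem 1.** Fix an architecture of height $h$.

1. Every plant with $n\ge2$ states has an estimator with at most $\exp_h(n^{O(1)})$ states.
2. For every sufficiently large $n$, some plant with $n^{O(1)}$ states has no estimator with fewer than $\exp_h(n)$ states.

**Theorem 2.** Fix an architecture of height $h$. Its verification problem is complete, under polynomial-time reductions, for

- **(a)** $(h-1)$-EXPSPACE, if its reduction ends with a set of two or more events;
- **(b)** co-$(h-1)$-NEXPTIME, if its reduction ends with exactly one singleton;
- **(c)** $(h-1)$-EXPTIME$^{\rm NP}$, if its reduction ends with at least two singletons.

Hardness holds for formulas whose number of operators is bounded by a constant depending only on the architecture.

Computing the reduction of an alternating list settles the setting of a user and an intruder.

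**Corollary 1.** For nonempty $\Sigma_o,\Sigma_a$ and the list $(\Sigma_o,\Sigma_a,\Sigma_o,\dots)$ of length $k\ge2$, the classification is as follows.

| Observations | Height | Verification is complete for |
|---|---|---|
| $\Sigma_o\subseteq\Sigma_a$ | $1$ | coNP if $\Sigma_o$ is a singleton, otherwise PSPACE |
| $\Sigma_a\subsetneq\Sigma_o$ | $2$ | coNEXPTIME if $\Sigma_a$ is a singleton, otherwise EXPSPACE |
| Two different singletons | $1$ | ${\rm P}^{\rm NP}$ |
| Any other incomparable pair | $k$ | co-$(k-1)$-NEXPTIME if the last set is a singleton, otherwise $(k-1)$-EXPSPACE |

**Corollary 2.** The architectures formed from a finite family of nonempty event sets have bounded height if and only if every incomparable pair in the family consists of two singletons.

*Proof.* Any other incomparable pair gives unbounded height by alternation. Suppose there is no such pair. In a reduction, a set with two or more events can then be followed only by a proper subset, and a singleton only by a singleton. The height is at most the size of the family. ∎

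**Remark 1.** Theorem 2 describes the worst case over properties. Particular properties can be easier, as high-order opacity itself is (Cui et al., 2022, 2024).

**Remark 2.** Theorem 5.6 of the preprint of Zhang et al. (2024) asserts a singly exponential order-2 observer when $\Sigma_2\subset\Sigma_1$. By Theorem 1, this fails in the worst case whenever $\emptyset\ne\Sigma_2\subsetneq\Sigma_1$.

By Lemma 1, we assume from now on that the architecture is reduced:
$$\Sigma_{i-1}\not\subseteq\Sigma_i\qquad(2\le i\le k).$$
Let $h_i$ be the height of $(\Sigma_1,\dots,\Sigma_i)$, with $h_0=0$.

## 4. Verification of High-Order Properties

We give two procedures. The first builds observers explicitly. The second treats a final run of single-event agents symbolically.

### 4.1 Iterated-Observer Approach

We iterate the order-2 construction of Zhang et al. (2024). Let $G_0=G$. Let $O_i$ be the reachable observer of $G_{i-1}$ with respect to $\Sigma_i$, and let $G_i$ be the parallel composition of $G$ and $O_i$. Every $G_i$ generates $\mathcal L(G)$.

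Write $o_i(s)$ for the state of $O_i$ after $P_i(s)$. Then $o_1(s)=\hat X_1(s)$, and for $i\ge2$,
$$o_i(s)=\{(\delta(t),o_{i-1}(t)):t\in\mathcal L(G),\ P_i(t)=P_i(s)\}.$$
Hence $O_k$ is an estimator. The states of $O_i$ can be labeled with the truth values of order-$i$ formulas by inspecting the labels of their members.

The subset construction turns out to be cheap between two single-event agents. Call $Z\subseteq\mathbb N$ *$(T,p)$-periodic* if $p\ge1$ and $m\in Z\Leftrightarrow m+p\in Z$ for all $m\ge T$.

**Lemma 2.** Let $R$ be the count relation of an $M$-state NFA, and let $B=B(M)$. If $Z$ is $(T,p)$-periodic, then $R(Z)$ is $(T',p')$-periodic, where
$$p'=p\cdot B!,\qquad T'=B+2B(T+p').$$

*Proof.* Let $(m,m')=v+\lambda_1u_1+\lambda_2u_2$ as in Fact 1, with $m\in Z$ and $m'\ge T'$. One of the two vectors $u_1,u_2$, say $(\alpha,\beta)$, has $\beta>0$ and coefficient at least $T+p'$.

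Change this coefficient by $\pm p'/\beta$, which is a multiple of $p$. This changes $m'$ by $\pm p'$. If $\alpha=0$, then $m$ is unchanged. Otherwise $m$ changes by a multiple of $p$, and its old and new values are at least $T$. In both cases $m'\pm p'\in R(Z)$, which proves periodicity. ∎

**Proposition 1.** If $G$ has $n\ge2$ states, then $|O_i|\le\exp_{h_i}(n^{O(1)})$.

*Proof.* We have $|O_1|\le2^n$ and $|O_i|\le2^{n|O_{i-1}|}$. This gives the induction step when $h_i=h_{i-1}+1$.

Otherwise $\Sigma_{i-1}=\{a\}$ and $\Sigma_i=\{b\}$, with $a\ne b$. For a state $q$ of $O_{i-1}$, let $Z_q$ consist of the numbers $m$ such that $a^m$ leads to $q$. These sets are $(T,p)$-periodic for common $T,p\le|O_{i-1}|$.

Let $R_x$ be the count relation of $G$ with accepting state $x$. The estimate reached in $O_i$ on $b^{m'}$ contains $(x,q)$ exactly when $m'\in R_x(Z_q)$. Lemma 2 gives
$$|O_i|\le T'+p'\le2^{n^{O(1)}}|O_{i-1}|.$$
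Since $h_{i-1}\ge1$, the additional factor is absorbed. ∎

This proves Theorem 1(1).

*Proof of membership in Theorem 2(a).* Here $h_{k-1}=h-1$. We can construct and label $G_{k-1}$ in time $\exp_{h-1}(n^{O(1)})$, where $n$ is the input size. We then guess a path to a violating state of $O_k$, storing only the current subset of states of $G_{k-1}$. Savitch's theorem gives the claimed deterministic space bound. ∎

### 4.2 Symbolic Approach

A *description* of $Z\subseteq\mathbb N$ consists of numbers $T,p$ in binary such that $Z$ is $(T,p)$-periodic, and a Boolean circuit deciding membership below $T+p$. With an NP oracle and binary search, we can find the least and greatest elements of a described set in a given finite interval.

Each knowledge operator introduces a quantifier, so one might expect to climb the polynomial hierarchy. The next lemma eliminates that quantifier.

**Lemma 3.** Given an NFA with count relation $R$ and a description of $Z$, a description of $R(Z)$ with the parameters of Lemma 2 can be computed in polynomial time with an NP oracle. The resulting circuit makes no oracle calls.

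*Proof.* It suffices to construct a membership circuit for the image of $Z$ under each set $v+\mathbb Nu_1+\mathbb Nu_2$ of Fact 1.

If $u_1,u_2$ are nonzero and dependent, then $\mu u_1=\nu u_2$ for some $1\le\mu,\nu\le B$. Splitting the coefficient of $u_1$ modulo $\mu$ gives at most $B$ sets with one generator. We may also translate $Z$ and its image so that the offset is zero. Two cases remain.

*One generator $(u,u')$.* If $u'>0$, then $y$ is in the image exactly when $u'$ divides $y$ and $uy/u'\in Z$. This uses one copy of the given circuit. If $u'=0$, the image is $\emptyset$ or $\{0\}$. One oracle query decides which, by asking whether $\lambda u\in Z$ for some $\lambda\le T+p$.

*Two independent generators.* The set $\mathbb Nu_1+\mathbb Nu_2$ is the intersection of the lattice and the real cone that they generate. The lattice contains $\Delta\mathbb Z^2$, where $\Delta=|\det(u_1,u_2)|\le B^2$. It is therefore a union of at most $\Delta^2$ classes modulo $\Delta$, which we treat separately. Fix a class $(\bar x,\bar y)$ and put $Z'=Z\cap(\bar x+\Delta\mathbb Z)$. This set is $(T,p\Delta)$-periodic.

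Let $0\le\alpha<\beta\le\infty$ be the slopes of the generators. The section of the cone at $x\ge0$ is $I_x=[\alpha x,\beta x]$, understood as $[\alpha x,\infty)$ if $\beta=\infty$. The required image is
$$(\bar y+\Delta\mathbb Z)\cap\bigcup_{x\in Z'}I_x .$$
We show that polynomially many intervals describe this union.

Put $\rho=1+B^{-2}$. The generators have integer entries at most $B$, so $\alpha\rho\le\beta$. Consequently,
$$x\le x''\le x'\le\rho x\quad\Longrightarrow\quad I_x\cap I_{x'}\ne\emptyset\ \text{ and }\ I_{x''}\subseteq I_x\cup I_{x'}.\tag{1}$$

Let $H=T+B^2p\Delta$. Partition the integers of $[0,H]$ into consecutive blocks $[z,\lfloor\rho z\rfloor]$, truncating the last one. There are $O(B^2\log(H+2))$ blocks. By (1), only the least and greatest elements of $Z'$ in each block matter, and the oracle finds them.

If $Z'$ has an element above $H$, the least such element $x^*$ is at most $H+p\Delta$. All numbers $x^*+\ell p\Delta$ with $\ell\ge0$ belong to $Z'$, and consecutive ones have ratio at most $\rho$. By (1), the elements above $H$ contribute exactly $[\alpha x^*,\infty)$.

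The circuit now only needs to test a congruence and compare its input with the computed endpoints. ∎

*Proof of membership in Theorem 2(b) and (c).* Let $j$ be the first agent in the final run of single-event agents. Then $h_{j-1}=h-1$, so we can construct and label $G_{j-1}$ in time $M=\exp_{h-1}(n^{O(1)})$.

For $i\ge j$, identify an observation of agent $i$ with its length. Represent an order-$i$ formula by the set of feasible observations at which it holds. Negation is complementation within the set representing $\Diamond_i\mathrm{true}$.

The set for $\Diamond_j\psi$ is accepted by a one-letter NFA with at most $M$ states. Lemma 2, applied with $Z=\mathbb N$ and an unused first event, gives periodicity parameters with $M^{O(1)}$ bits. Repeated squaring of the Boolean transition matrix gives a membership circuit. Thus descriptions for all order-$j$ subformulas, with common parameters, are computable deterministically in time $M^{O(1)}$.

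In case (b), $j=k$. We guess a violating observation length below $T+p$, in binary, and evaluate the circuit. This proves membership in co-$(h-1)$-NEXPTIME.

In case (c), for $i>j$ the set for $\Diamond_i\psi$ is the image of the set for $\psi$ under a count relation of $G$, with all states accepting. Apply Lemma 3 to the subformulas of orders $j+1,\dots,k$ in turn. The number of rounds is fixed, so the total time is $M^{O(1)}$. A final oracle query decides whether a violation exists. ∎

## 5. Lower Bounds

The lower bounds combine several automata in one plant, each meant for a different order of reasoning. An ordinary formula cannot select the intended automaton directly, because it refers to states only at order zero. Moreover, all prefixes of all strings enter the estimates. We first remove these obstacles.

### 5.1 Elimination of Guards

A *guarded formula* of order $1$ is an ordinary formula of order $1$. For $i\ge2$, it is a Boolean combination of expressions $\Diamond_i(Y\wedge\psi)$, where the *guard* $Y$ is a subset of $X$ and $\psi$ is guarded of order $i-1$. Such an expression holds at $s$ if some $t\in\mathcal L(G)$ with $P_i(t)=P_i(s)$ has $\delta(t)\in Y$ and satisfies $\psi$. Its truth depends only on $P_i(s)$.

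**Proposition 2.** Fix a reduced architecture. From a plant $G$ and a guarded order-$k$ formula $\varphi$, one can compute in polynomial time a plant $G'$ and an ordinary order-$k$ formula $\varphi'$ such that:

1. $\varphi'$ is valid in $G'$ if and only if $\varphi$ is valid in $G$;
2. if they are not valid, the shortest violating string in $G'$ is at least as long as that in $G$;
3. the number of operators in $\varphi'$ is bounded in terms of the number in $\varphi$.

*Proof.* We repeat every observable event $D$ times, for a suitable $D$, and use event counts modulo $D$ to carry additional information.

*Step 1: nested neighbors.* If $\Sigma_i\subset\Sigma_{i-1}$, then $\Diamond_i(Y\wedge\psi)$ is equivalent to $\Diamond_i(\psi\wedge\Diamond_{i-1}Y)$. Indeed, strings that agent $i-1$ confuses agree on $\psi$ and are also confused by agent $i$. Working downward from $i=k$, we may assume that all guards at such orders equal $X$.

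For $2\le i\le k$, choose $a_i\in\Sigma_{i-1}\setminus\Sigma_i$. Also choose $b_i\in\Sigma_i\setminus\Sigma_{i-1}$ whenever this set is nonempty. Put $\Sigma'=\bigcup_i\Sigma_i$.

*Step 2: tags.* A *main tag of rank $j$* is a pair $\langle j,Y\rangle$, where $2\le j\le k+1$ and $Y$ is $X$ or a guard of $\varphi$. Let $\Theta_k$ be the set of main tags. For $i=k,\dots,2$, obtain $\Theta_{i-1}$ by adding to $\Theta_i$ the *query tags*
$$[i,\sigma,\theta,\ell],\qquad \sigma\in\Sigma_i\setminus\Sigma_{i-1},\quad\theta\in\Theta_i,\quad0\le\ell\le|\Sigma'|.$$
Identify the tags with the numbers $2,4,\dots,2|\Theta_1|$, and put $D=2|\Theta_1|+1$.

In a word $u\in\Sigma'^*$, event $\sigma$ *has tag* $\theta$ if $|u|_\sigma=\theta$. Events with zero or odd count are untagged. Call $u$ a *tail* if every event occurs fewer than $D$ times and the following holds: whenever two distinct events are tagged in a prefix of $u$, neither occurs in the rest of $u$.

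Given a tail $u$, an agent $i$, and prescribed tags $\theta_\sigma$ for some events $\sigma\in\Sigma'\setminus\Sigma_i$, form
$$v=\Big(\prod_\sigma\sigma^{\theta_\sigma-1}\Big)\,P_i(u)\,\Big(\prod_\sigma\sigma\Big).\tag{2}$$
This is again a tail. In the first factor, at most one event is tagged at a time. In the second, the added events have odd counts. In the third, each becomes tagged at its last occurrence. Moreover, $P_i(v)=P_i(u)$, and outside $\Sigma_i$ the word $v$ has exactly the prescribed tags.

*Step 3: the new plant.* A pair $(s,u)$, with $s\in\mathcal L(G)$ and $u$ a tail, is *admissible* if the tags of $u$ satisfy these conditions:

- **(C1)** If $b_i$ is defined, $a_i$ has tag $\langle i,Y\rangle$, and $b_i$ has a main tag of rank greater than $i$, then $\delta(s)\in Y$.
- **(C2)** If $a_i$ has tag $[i,\sigma,\theta,\ell]$, then $\sigma$ does not have tag $\theta$.

Let $\mu$ replace each $\sigma\in\Sigma'$ by $\sigma^D$ and fix all other events. Set
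$$\mathcal L(G')=\{\mu(s)u:(s,u)\text{ is admissible}\}.$$

This language is prefix-closed. A violation of (C1) or (C2) in a prefix of a tail involves two distinct tagged events, so it persists to the end of the tail. A prefix ending inside $\mu(s)$ has a tail with at most one distinct event, and is admissible.

A deterministic automaton generates the language by storing $\delta(s)$ and the count vector of $u$. When $u=\sigma^{D-1}$, a further $\sigma$ executes the corresponding transition of $G$, if defined, and resets the vector. Events outside $\Sigma'$ are executed only at the zero vector. There are at most $|X|D^{|\Sigma'|}$ states, which is polynomial.

Event counts modulo $D$ determine the length of the tail. Hence a string determines $(s,u)$, and its observation by agent $i$ determines, and is determined by, $(P_i(s),P_i(u))$. We identify strings with admissible pairs.

*Step 4: reading tags.* For $\sigma\in\Sigma_i$ and $\theta\in\Theta_i$, we construct an ordinary order-$i$ formula $\tau_i(\sigma,\theta)$ that holds exactly when $\sigma$ has tag $\theta$.

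For $i=1$, apply $K_1$ to the corresponding set of states. For $i\ge2$, put
$$\tau_i(\sigma,\theta)=
\begin{cases}
K_i\,\tau_{i-1}(\sigma,\theta),&\sigma\in\Sigma_{i-1},\\[2pt]
\bigwedge_\ell K_i\,\neg\tau_{i-1}(a_i,[i,\sigma,\theta,\ell]),&\sigma\notin\Sigma_{i-1}.
\end{cases}$$
The first case is correct because agent $i$ observes $\sigma$.

In the second case, (C2) makes the formula true when $\sigma$ has tag $\theta$. Suppose it does not have this tag in $(s,u)$. Use (2) to give $a_i$ the tag $[i,\sigma,\theta,\ell]$. Conditions involving only events of $\Sigma_i$ remain satisfied. The new tag is not a main tag, and its own instance of (C2) holds. The only possible violation comes from an event of $\Sigma_i$ whose query tag forbids this tag on $a_i$. Each such event excludes at most one of the $|\Sigma'|+1$ values of $\ell$. Some value therefore gives an admissible pair with the same observation, and the formula is false.

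*Step 5: translation.* Call an admissible pair *$i$-proper* if each $\sigma\in\Sigma_i$ has a main tag whose rank is the least $j>i$ with $\sigma\notin\Sigma_j$. Here we put $\Sigma_{k+1}=\emptyset$.

Define a translation $\psi\mapsto\psi^*$ that commutes with Boolean operations. At order $1$, interpret state sets through the stored state of $G$. At higher orders, let
$$\big(\Diamond_i(Y\wedge\psi)\big)^*=\Diamond_i\Big(\psi^*\wedge\bigwedge_{\sigma\in\Sigma_{i-1}\setminus\Sigma_i}\tau_{i-1}(\sigma,\langle i,Y\rangle)\Big).$$
We claim that a guarded order-$i$ formula holds at $s$ exactly when its translation holds at $(s,u)$, provided $(s,u)$ is $i$-proper.

The proof uses one observation. In an $i$-proper pair, no event $b_j\in\Sigma_i$ with $j>i$ has rank greater than $j$. Otherwise it would belong to all of $\Sigma_i,\dots,\Sigma_j$, including $\Sigma_{j-1}$.

For $i=1$, this observation shows that $(t,P_1(u))$ is admissible for every $t\in\mathcal L(G)$. Agent $1$ thus has its original estimate of the state of $G$, as required.

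Let $i\ge2$. A witness $(t,v)$ for the translated formula has $P_i(t)=P_i(s)$ and is $(i-1)$-proper. By induction, $t$ satisfies $\psi$. Also $\delta(t)\in Y$, either by (C1) or because Step 1 made $Y=X$.

Conversely, let $t$ witness $\Diamond_i(Y\wedge\psi)$. Use (2) to give every event of $\Sigma_{i-1}\setminus\Sigma_i$ the tag $\langle i,Y\rangle$. The resulting pair $(t,v)$ has no query tags. It satisfies (C1) for indices below $i$ because no such ranks occur, for index $i$ because $\delta(t)\in Y$, and for larger indices by the observation. It is therefore admissible and $(i-1)$-proper. By induction, it witnesses the translated formula. This proves the claim.

Finally, take
$$\varphi'=\Big(\bigwedge_{\sigma\in\Sigma_k}\tau_k(\sigma,\langle k+1,X\rangle)\Big)\to\varphi^*.$$
The premise says that the pair is $k$-proper. By the construction in (2), every $s\in\mathcal L(G)$ occurs in such a pair, with no event outside $\Sigma_k$ tagged. This gives assertion 1. Assertion 2 follows from $|\mu(s)u|\ge|s|$, and assertion 3 from the displayed translations. ∎

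### 5.2 Construction of Rulers

We now work with guarded formulas. A plant will be a disjoint union of NFAs, called *gadgets*. Fresh unobservable events select a gadget from the initial state and resolve its nondeterminism. One gadget generates all of $(\bigcup_i\Sigma_i)^*$, so every word is a feasible observation.

Agent $i$ *defines* $L\subseteq\Sigma_i^*$ if some guarded order-$i$ formula holds exactly at the observations in $L$. Definable languages are closed under Boolean operations. Using the accepting states of a gadget as a guard, every agent defines the language of any NFA over its events. Likewise, if agent $i$ defines $L$ and $\mathcal A$ is a gadget with accepted language $L(\mathcal A)$, then agent $i+1$ defines
$$P_{i+1}\big(L(\mathcal A)\cap P_i^{-1}(L)\big).\tag{3}$$
Adding further gadgets changes none of these languages.

The constructions below depend on a parameter $n\ge3$. Each takes time polynomial in $n$ and the size of its input automata, and uses a bounded number of gadgets and operators. We compose only a fixed number of them.

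A *marked automaton* is an NFA with some transitions marked. For $S\subseteq\mathbb N$, let $\mathcal A[S]$ consist of the words having an accepting run whose number of marked transitions belongs to $S$.

**Definition 4 (Ruler).** Agent $i$ *measures* $S$ with *carrier* $e\in\Sigma_i$ if it defines $\mathcal A[S]$ for every marked automaton over $\Sigma_i$ whose marked transitions all read $e$. It has *ruler* $N$ if it measures both $N\mathbb N$ and $\mathbb N\setminus N\mathbb N$ with one carrier.

Sets measured with the same carrier are closed under union. For single-event agents, we again identify words with their lengths.

**Lemma 4.** A single-event agent defines every set that it measures. If a single-event agent $i<k$ defines $S$, then agent $i+1$ measures $S$ with any carrier.

*Proof.* For the first assertion, use one accepting state with a marked loop. For the second, let $\Sigma_i=\{a\}$, so that $a\notin\Sigma_{i+1}$. Insert $a$ before every marked transition of the given automaton and apply (3). ∎

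Multi-event agents can use a ruler to check computations. Call $\Lambda\subseteq\{1,\dots,J\}^*$ *$N$-testable* if it is a Boolean combination of a bounded number of *tests* $\mathcal B[N\mathbb N]$ and $\mathcal B[\mathbb N\setminus N\mathbb N]$. Here any transitions of $\mathcal B$ may be marked. With no marks, $\mathcal B[N\mathbb N]$ is simply the language of $\mathcal B$.

**Lemma 5.** Suppose a multi-event agent $i$ has ruler $N$, and let $\Lambda$ be $N$-testable.

1. Agent $i$ defines a language that is empty exactly when $\Lambda$ is, and has no word shorter than the shortest word of $\Lambda$.
2. If $i<k$, agent $i+1$ measures $\{|w|:w\in\Lambda\}$, with a carrier independent of $\Lambda$.

*Proof.* Let $e$ be the carrier of agent $i$. Choose distinct $a,c\in\Sigma_i$ with $e\in\{a,c\}$, and with $a\notin\Sigma_{i+1}$ if $i<k$. This is possible because the architecture is reduced: take $a=e$ if $e\notin\Sigma_{i+1}$, and $c=e$ otherwise.

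Call a word *well formed* if it is a concatenation of letters from $\Sigma_i\setminus\{a\}$ and *cells* $a^jc$, with $1\le j\le J$. This decomposition is unique. Its *content* is the sequence of exponents of its cells.

In each test for $\Lambda$, replace a transition reading $j$ by a path reading $a^jc$. If the transition was marked, mark one occurrence of $e$ on the path. At the original states, add unmarked loops for all letters of $\Sigma_i\setminus\{a\}$. These automata show that agent $i$ defines the language $L$ of well-formed words with content in $\Lambda$. This proves assertion 1.

For assertion 2, take the carrier $e'=c$ if $c\in\Sigma_{i+1}$, and any $e'\in\Sigma_{i+1}$ otherwise. Let $\mathcal A$ be a marked automaton over $\Sigma_{i+1}$ with this carrier. Replace each marked transition by the paths $a^jc$ in the first case, or $a^jce'$ in the second, for all $1\le j\le J$.

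Agent $i+1$ still sees the word read by $\mathcal A$. Agent $i$ sees a well-formed word with one freely chosen cell for every marked transition taken. Its content can be chosen in $\Lambda$ exactly when the number of those transitions is the length of a word of $\Lambda$. Now apply (3) to $L$. ∎

A *row system* consists of NFAs for initial rows, final rows and a step relation, the last reading two rows letter by letter. A *computation of width $N$ and duration $t\ge1$* is a sequence of rows $w_0,\dots,w_t$ of length $N$, starting with an initial row, obeying the step relation and ending with a final row. Turing machine steps, binary increments and comparisons between tracks can all be expressed in this way.

**Lemma 6.** The width-$N$ computations of a row system have an $N$-testable encoding in which duration $t$ corresponds to length $Nt$. The test automata do not depend on $N$.

*Proof.* Concatenate $t$ blocks. Block $j$ has $w_{j-1}$ on its upper track and $w_j$ on its lower track, and its last letter is flagged. Four tests characterize these encodings:

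1. The word is a nonempty sequence of flagged blocks satisfying the step relation, with an initial first upper row and a final last lower row.
2. No prefix ending in a flagged letter has length outside $N\mathbb N$.
3. No prefix ending in an unflagged letter has length in $N\mathbb N$.
4. No two positions in consecutive blocks have distance in $N\mathbb N$ while the lower symbol of the first differs from the upper symbol of the second.

The first condition is regular. A marked automaton detects a failure of each other condition by guessing the positions and marking the relevant transitions. Conditions 2 and 3 force all blocks to have length $N$. The distance in condition 4 is then exactly $N$. ∎

**Proposition 3.** Every multi-event agent $i$ has a ruler $N\ge\exp_{h_i-1}(n)$. Every single-event agent $i$ defines $N\mathbb N$ for some $N\ge\exp_{h_i}(n)$.

*Proof.* Agent $1$ has ruler $n$, by taking products with a counter modulo $n$. If it is single-event, a union of cycles accepts the numbers not divisible by at least one of the first $n$ primes. Complementation defines the multiples of their product, which is at least $2^n$.

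If agent $i$ is single-event and defines $N\mathbb N$, Lemma 4 gives agent $i+1$ ruler $N$. If agent $i+1$ is also single-event, it defines $N\mathbb N$. Both conclusions have the required size.

Now let agent $i$ be multi-event with ruler $N$. By Lemmas 5 and 6, agent $i+1$ measures, with one carrier, the sets $\{0\}$ and $\mathbb N\setminus N\mathbb N$, as well as
$$\{Nt:\text{a given row system has a computation of width }N\text{ and duration }t\}.\tag{4}$$

If agent $i+1$ is multi-event, use a binary counter modulo $2^N$ that starts at zero. Requiring its final value to be zero, or to be nonzero, and taking unions with the first two sets, gives ruler $N2^N$.

If agent $i+1$ is single-event, use a row system that guesses $1\le d\le2^N$, stores $d-1$, counts steps modulo $d$, and requires a nonzero final value. The union of (4) with $\mathbb N\setminus N\mathbb N$ is the set of nonmultiples of
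$$N'=N\cdot\operatorname{lcm}(1,\dots,2^N).$$
By Lemma 4 and complementation, the agent defines $N'\mathbb N$. Since $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ (Nair, 1982), we obtain $N'\ge\exp_2(N)\ge\exp_{h_{i+1}}(n)$. ∎

### 5.3 Size and Hardness

*Proof of Theorem 1(2).* Apply Proposition 3 with parameter $2n$. If agent $k$ is single-event, it defines the positive multiples of a number at least $\exp_h(2n)$. If it is multi-event, apply Lemmas 5 and 6 to a binary counter that starts at zero and returns to zero. In either case it defines a nonempty language with no word shorter than $\exp_h(2n)$.

Apply Proposition 2 to the negation of the defining formula. We obtain a plant $G'$ of polynomial size and an ordinary formula whose shortest violating string has length at least $\exp_h(2n)$. By Lemma 1, such a formula also exists for the original, unreduced architecture.

The state of the parallel composition of $G'$ with any estimator determines the truth of this formula. A shortest violating string repeats no state of that composition. Hence the estimator has at least $\exp_h(2n)/n^{O(1)}$ states, which exceeds $\exp_h(n)$ for large $n$. ∎

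For the hardness proofs it suffices, by Proposition 2, to construct guarded formulas.

*Proof of hardness in Theorem 2(a).* Consider a one-tape machine using space $\exp_{h-1}(|w|^{O(1)})$ on input $w$. Choose $n$ polynomial in $|w|$ so that the ruler of agent $k$ exceeds the space used. Its accepting computations on $w$ are those of a row system of polynomial size.

By Lemmas 5 and 6, agent $k$ defines a language that is nonempty exactly when $w$ is accepted. The negated formula is valid exactly when $w$ is rejected. Deterministic space classes are closed under complement, so hardness follows. ∎

For the remaining cases we code assignments by residues. Case (c) requires a coding that preserves lexicographic order. For a list $C$ of pairs $(d,r)$ with $0\le r<d$, let
$$U(C)=\{m\in\mathbb N:m\equiv r\pmod d\text{ for some }(d,r)\in C\}.$$

**Lemma 7.** From a 3-CNF formula $F(y_1,\dots,y_v)$, one can compute in logarithmic space lists $C,C'$ of polynomially bounded numbers such that:

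1. $F$ is unsatisfiable exactly when $U(C)=\mathbb N$;
2. if $F$ is satisfiable, its lexicographically least solution has $y_v=1$ exactly when $\min(\mathbb N\setminus U(C))\in U(C')$.

*Proof.* Divide the first $v(v+1)/2$ primes, in increasing order, into groups $\Pi_1,\dots,\Pi_v$ with $|\Pi_j|=j$. Let $Q_j$ be the product of $\Pi_j$, and let $Q=\prod_jQ_j$. Put
$$m(y)=\sum_{j=1}^v y_j\,Q/Q_j .$$
Since $Q_1=2$ and $Q_{j+1}\ge2Q_j$, we have $m(y)<Q$, and $m$ strictly preserves lexicographic order. For $p\in\Pi_j$, we have $m(y)\equiv y_jc_p\pmod p$, where $c_p=(Q/Q_j)\bmod p$ is nonzero.

For all $j$ and all $p,p'\in\Pi_j$, possibly equal, put into $C$ every class modulo $pp'$ whose residues modulo $p,p'$ are neither $(0,0)$ nor $(c_p,c_{p'})$. By the Chinese remainder theorem, the numbers avoiding these classes are exactly those in the sets $m(y)+Q\mathbb N$.

For each nontautological clause, choose one prime from the group of each of its variables. Add the class modulo their product that represents the falsifying assignment. Now $\mathbb N\setminus U(C)$ is the union of $m(y)+Q\mathbb N$ over the solutions $y$. Take $C'=\{(p,c_p)\}$ for one $p\in\Pi_v$.

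All listed numbers are polynomially bounded. Each $c_p$ is computed by successive multiplication modulo $p$, so logarithmic space suffices. ∎

Unsatisfiability is coNP-hard under logarithmic-space reductions. The last bit of the least solution of a satisfiable formula is ${\rm P}^{\rm NP}$-hard under these reductions, by the argument of Krentel (1988). Namely, take the Cook–Levin formula for a clocked oracle computation with guessed answers, requiring a witness for every positive answer. List the answers first, in order, with "yes" coded by $0$, and list the output last. The least solution then has all answers correct.

*Proof of hardness in Theorem 2(b) and (c).* Take a language in the relevant class. Padding its input $w$ to length $\exp_{h-1}((|w|+2)^c)$, for a suitable constant $c$, puts it in coNP or ${\rm P}^{\rm NP}$. Lemma 7 gives lists $C,C'$, computable in logarithmic space from the padded input, such that membership of $w$ is equivalent to
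$$U(C)=\mathbb N\ \text{ in case (b)},\qquad \min(\mathbb N\setminus U(C))\in U(C')\ \text{ in case (c)}.$$

Let $j$ be the first agent in the final run of single-event agents. We claim that it defines $f(\mathbb N)$, $f(U(C))$ and $f(U(C'))$ for some strictly increasing $f$, by a construction polynomial in $|w|$.

If $j=1$, then $h=1$. Take $f$ to be the identity and use unions of cycles.

If $j>1$, agent $j-1$ is multi-event and has a ruler $N\ge\exp_{h-2}(n)$. A fixed nondeterministic one-tape machine can start from $w$, simulate the reduction, and output any chosen pair $(d,r)\in C$ in binary. It represents the position in the padded input by a counter. It therefore uses space $O(\exp_{h-2}((|w|+2)^c))$, and time at most exponential in that space. For a sufficiently large polynomial $n$, it needs fewer than $N$ cells and fewer than $2^N$ steps.

Construct a row system with two phases. The first lasts exactly $2^N$ steps, timed by a binary counter, and runs this machine, which idles after halting. The second counts further steps modulo the output $d$. A row is final if the first phase has ended with an output $(d,r)$ and the second counter equals $r$.

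The possible durations are exactly $2^N+U(C)$. By (4) and Lemma 4, agent $j$ defines $f(U(C))$ for $f(m)=N(2^N+m)$. The same construction applies to $C'$ and to the list $\{(1,0)\}$. This proves the claim.

Agent $j$ thus defines
$$V=f(\mathbb N)\setminus f(U(C)),\qquad W=f(U(C')).$$
In case (b), $j=k$, and the formula for the complement of $V$ is valid exactly when $U(C)=\mathbb N$.

In case (c), $j<k$. Repeated use of Lemma 4 shows that agent $k$ measures and defines both $V$ and $W$. Using an automaton with a marked loop followed by one or more unmarked transitions, it also defines
$$V^+=\{m':m'>m\text{ for some }m\in V\}.$$
The formula $(V\wedge\neg V^+)\to W$ is valid exactly when $\min V\in W$. Since $f$ is strictly increasing, this is the required condition.

All the formulas constructed have a bounded number of operators, and Proposition 2 preserves this. The proof of Theorem 2 is complete. ∎

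## 6. Conclusion

For every fixed list of nonempty observable event sets, we determined the tower height of the smallest high-order estimator and the exact complexity of verifying formulas about its estimates. In the worst case, an exponential is saved in just two situations. Either an agent sees everything that the last retained agent sees, or both observe a single event. In the second situation, even the additional quantifiers can be eliminated with an NP oracle.

The classification concerns natural projections and current estimates, with each agent reasoning about its predecessor. It remains to treat masks that give several events the same label, estimates of past states, and formulas in which an agent reasons about several others at once. It would also be useful to classify individual properties within one architecture, and so identify all those that are as easy to verify as high-order opacity.
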